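# BISTRO Revisited - A Short Convergence Proof using the Switching Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-fidelity optimizers lower the cost of design under uncertainty by letting a cheap model propose the steps. The BISTRO method of Dixon, Bomarito, Warner, and Gorodetsky takes such steps until a noisy objective estimate first increases, and then runs multilevel stochastic gradient descent. Its convergence guarantee was derived from a bound on the first phase. We give a shorter proof that needs no such bound: non-degenerate noisy estimates of a function that is bounded below cannot decrease forever. This yields stationarity in expectation, and the $\mathcal O(1/n)$ rate for strongly convex risks, without any convexity of the low-fidelity model. The original statements cannot be kept word for word. Explicit examples show that the trust-phase bound is false, and that non-degeneracy near stationary points alone does not suffice. We prove a corrected trust-phase bound in a few lines, with the original constant whenever the original argument is valid.

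**Key words.** stochastic optimization, multi-fidelity, trust region, stopping time

## 1. Introduction

Design under uncertainty seeks the minimizer of a risk metric that can only be estimated, and every estimate requires runs of an expensive simulation. A cheaper simulation can help in two ways. It can serve as a local model for proposing steps [2], or as a control variate for reducing noise [3, 4]. The BISTRO algorithm of Dixon et al. [1] uses both in turn. A trust-region phase runs until the estimated risk increases, and stochastic gradient descent with a multilevel Monte Carlo estimator (MLMC-SGD) follows.

The central guarantee of [1] is that BISTRO converges in expectation to a stationary point, at rate $\mathcal O(1/n)$ if the risk $\mathbf R_H$ is strongly convex. The argument has three links. First, the trust-region step is rewritten as a stochastic Newton step to obtain [1, Theorem 5.7]

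$$
\lim_{P\to\infty}\mathbb E\Big[\frac1P\sum_{k=1}^P\|\nabla \mathbf R_H(x_k)\|^2\Big]\le \frac{W}{W_V+1}, \tag{1.1}
$$

where $W$ and $W_V$ bound the gradient noise. Second, each iteration near a stationary point is assumed to trigger the switch with some probability $p>0$. This hypothesis is stated informally and is described as non-degeneracy of the objective. Third, known SGD theorems are applied after the switch.

We remove the first link. Until the switch, the risk estimates form a non-increasing sequence. If their noise is non-degenerate, each new estimate has a fixed chance either of triggering the switch or of using up a fixed part of the distance to $\inf\mathbf R_H$. The switch therefore occurs whatever the steps are.

We do not prove the statements of [1] in their literal form, because in that form they are false. Bound (1.1) fails under its stated assumptions. The central guarantee also fails if non-degeneracy is required only near stationary points, so we require it at every design (Assumption 7).

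The contributions are as follows:

- A short, self-contained proof of the central guarantee (Theorem 4). It keeps the original SGD constants and drops the assumptions on low-fidelity convexity, single-fidelity variance, and the trust-region learning rate.
- A corrected trust-phase bound (Theorem 1), proved without second derivatives. It has the constant in (1.1) whenever the argument of [1] is valid. Where it applies, the local switching hypothesis is also enough (Corollary 5).
- Three explicit examples showing that amendments to both original statements are unavoidable.

Section 2 fixes notation, and Section 3 discusses earlier work. Section 4 recalls the algorithm. Section 5 contains the convergence results, and Section 6 gives the examples.

## 2. Background

Section 2.1 introduces the estimators, and Section 2.2 lists the textbook inequalities that we use.

### 2.1. Multi-fidelity estimation

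Let $J_H(x,\xi)$ and $J_L(x,\xi)$ be high- and low-fidelity random objectives on $\mathbb R^d$. Let $\mathbf R_H(x)$ be the high-fidelity risk, for example $\mathbb E[J_H(x,\xi)]$. A hat denotes an estimator and a superscript its sample size. The two-level estimator of Giles [3] is

$$
\hat{\mathbf R}_{ML}=\hat{\mathbf R}_H^N-\big(\hat{\mathbf R}_L^N-\hat{\mathbf R}_L^M\big).
$$

As in [1], both $\nabla\hat{\mathbf R}_H^N$ and $\nabla\hat{\mathbf R}_{ML}$ are taken to be unbiased for $\nabla\mathbf R_H$.

### 2.2. Smoothness and convexity

The following facts are in Nesterov [6, Sections 1.2 and 2.1]. Write $w=\nabla f(x+s)-\nabla f(x)$. If $\nabla f$ is $L$-Lipschitz, then

$$
f(x+s)\le f(x)+\nabla f(x)^\top s+\tfrac L2\|s\|^2. \tag{2.1}
$$

If $f$ is $c$-strongly convex, then

$$
\|w\|\ge c\|s\|\qquad\text{and}\qquad \|\nabla f(x)\|^2\ge 2c\,(f(x)-\inf f). \tag{2.2}
$$

If both properties hold, then [6, Theorem 2.1.12], in factored form, states that

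$$
(cs-w)^\top(Ls-w)\le0. \tag{2.3}
$$

## 3. Related Work

We know of no proof of the BISTRO guarantees other than that of [1]. Table 1 compares its hypotheses with ours.

**Table 1.** Hypotheses used to show that the trust-region phase ends.

| Analysis | Convex low-fidelity model | Prescribed trust-region learning rate | Non-degeneracy required | Further restriction |
|---|---|---|---|---|
| Dixon et al. [1] | ✓ | ✓ | near stationary points | decoupled steps (implicit) |
| Corollary 5 | ✓ | ✓ | near stationary points | $\theta W_V<1$, which includes decoupled steps |
| **Theorem 4** | | | everywhere | none |

First-order corrected models are standard in trust-region model management [2]. Shamir et al. [7] interpret the minimization of such a model as mirror descent. They also show that averaging sample minimizers leaves a bias, which is the mechanism in Section 6.2. Woodworth et al. [8] combine a corrected model with stochastic gradients and a proximal term, assuming that the two objectives have similar Hessians.

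It is also known that a step depending nonlinearly on a stochastic gradient is biased. The bounds of Ghadimi et al. [9] for proximal steps contain a noise term that small step sizes do not remove, and Theorem 1 is an estimate of the same type. Reddi et al. [10] showed that gradient-dependent scaling can defeat Adam. Fang et al. [11] and Nayak et al. [12] study the coupling of preconditioner and gradient more generally. Our examples show that this coupling arises in BISTRO even with a deterministic low-fidelity model.

Rules for ending a constant-step phase are studied in [13, 14], using diagnostics built from gradients or iterates. Our switching proof uses an exponential supermartingale, a standard tool for hitting times [15]. The SGD estimates in Section 5.2 follow Bottou et al. [5, Section 4]. We include their proofs so that the argument is complete.

## 4. BISTRO - Algorithm

We recall the method of [1], run with an unlimited budget from a deterministic design $x_0$.

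### 4.1. Trust-Region Phase

Iteration $k$ draws a fresh batch of samples. The batch supplies a value $Y_k=\hat{\mathbf R}_{ML}(x_k)$, a gradient $g_k=\nabla\hat{\mathbf R}_H^N(x_k)$, and a low-fidelity function $\phi_k=\hat{\mathbf R}_L^K$. The update is

$$
s_k\in\arg\min_{\|s\|\le\Delta}\ \phi_k(x_k+s)+\big(g_k-\nabla\phi_k(x_k)\big)^\top s,\qquad x_{k+1}=x_k+\lambda s_k. \tag{4.1}
$$

A minimizer is assumed to exist and to be chosen measurably. The algorithm has $\Delta<\infty$, while the trust-phase theorems of [1] take $\Delta=\infty$. In the latter case

$$
\nabla\phi_k(x_k+s_k)-\nabla\phi_k(x_k)=-g_k. \tag{4.2}
$$

We let (4.1) define $x_k$ for every $k$, regardless of the switch. Let $\mathcal F_k$ be generated by batches $0,\dots,k-1$, and let $\mathbb E_k$ denote expectation given $\mathcal F_k$. Then $x_k$ and $Y_0,\dots,Y_{k-1}$ are $\mathcal F_k$-measurable.

### 4.2. MLMC-SGD Phase

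From a starting point $y_0$, the second phase uses a separate, independent sequence of batches and sets

$$
y_{t+1}=y_t-\alpha_t\nabla\hat{\mathbf R}_{ML}(y_t). \tag{4.3}
$$

BISTRO takes $\alpha_t=\beta/(\gamma+t)$ with $\beta,\gamma>0$.

### 4.3. Switching Condition

The switch occurs at

$$
\tau=\inf\{k\ge1:\ Y_k>Y_{k-1}\},
$$

and the second phase starts from $y_0=x_\tau$. The iterates of BISTRO are thus $z_n=x_n$ for $n<\tau$ and $z_n=y_{n-\tau}$ for $n\ge\tau$.

## 5. Theoretical Results

Section 5.1 corrects the trust-phase bound, Section 5.2 treats MLMC-SGD, and Section 5.3 proves that BISTRO converges. The proof of the central guarantee consists of Theorems 2 and 3 and does not use Theorem 1.

### 5.1. Trust-Region Convergence

The following assumptions are those of [1].

**Assumption 1.** The gradient $\nabla\mathbf R_H$ is $L_H$-Lipschitz.

**Assumption 2.** Every $\phi_k$ is $c_L$-strongly convex and has an $L_L$-Lipschitz gradient.

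**Assumption 3.** The infimum $\mathbf R_\star=\inf_x\mathbf R_H(x)$ is finite.

**Assumption 4.** For all $x$, $\ \mathbb E\|\nabla\hat{\mathbf R}_H^N(x)-\nabla\mathbf R_H(x)\|^2\le W+W_V\|\nabla\mathbf R_H(x)\|^2$.

Bounds on the optimality gap need one more.

**Assumption 5.** The risk $\mathbf R_H$ is $c_H$-strongly convex.

Write

$$
G=\mathbf R_H-\mathbf R_\star,\qquad W_G=W_V+1,\qquad \kappa=\frac{L_L}{c_L},\qquad \lambda_\star=\frac{c_L^2}{L_LL_HW_G}.
$$

Under Assumptions 1–4 with $\lambda=\lambda_\star$, [1] asserts (1.1). Adding Assumption 5, it asserts that the limiting expected gap is at most $W/(2W_Gc_H)$ [1, Theorem 5.9].

The proof in [1, Appendix D] writes $s_k=-B_kg_k$, where $B_k^{-1}=\int_0^1\nabla^2\phi_k(x_k+ts_k)\,dt$. It then treats $B_k$ and $g_k$ as independent, since the two fidelities use independent samples. However, the segment of integration depends on $s_k$, and hence on $g_k$. We give the property being used a name.

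**Definition.** The steps are *decoupled* if $s_k=-B_kg_k$, where $B_k$ is symmetric, has eigenvalues in $[1/L_L,1/c_L]$, and is independent of $g_k$ given $\mathcal F_k$.

Independently sampled quadratic models give decoupled steps. General models do not, and they incur an extra term.

**Theorem 1 (Corrected trust-phase bound).** *Let Assumptions 1–4 hold, with $\Delta=\infty$ and $\lambda=\lambda_\star$. Set $\theta=0$ if the steps are decoupled and $\theta=(\kappa-1)/2$ otherwise. Suppose $\theta W_V<1$, and define*

$$
\rho=\frac{W/W_G+\theta W}{1-\theta W_V},\qquad \eta=\frac{\lambda_\star(1-\theta W_V)}{2L_L}.
$$

*Then, for all $P\ge1$,*

$$
\frac1P\sum_{k=0}^{P-1}\mathbb E\|\nabla\mathbf R_H(x_k)\|^2\le\rho+\frac{G(x_0)}{\eta P}. \tag{5.1}
$$

*If Assumption 5 also holds, then*

$$
\mathbb E\,G(x_k)\le\frac{\rho}{2c_H}+(1-2c_H\eta)^kG(x_0). \tag{5.2}
$$

*Proof.* See Appendix A. ∎

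For $\theta=0$ the limiting bounds are $W/W_G$ and $W/(2W_Gc_H)$, exactly those of [1], with limits read as upper limits. The case $\theta=(\kappa-1)/2$ needs no independence between the fidelities, so it also covers shared samples. Sections 6.1 and 6.2 show that the restriction on $W_V$ and the term $\theta W$ both have the right order for large $\kappa$.

### 5.2. MLMC-SGD Convergence

The second phase uses the same variance bound as in [1].

**Assumption 6.** For all $x$, $\ \mathbb E\|\nabla\hat{\mathbf R}_{ML}(x)-\nabla\mathbf R_H(x)\|^2\le W_{ML}+W_{V,ML}\|\nabla\mathbf R_H(x)\|^2$.

**Theorem 2 (MLMC-SGD converges; cf. [5]).** *Let Assumptions 1, 3, and 6 hold. Run (4.3) from a fixed $y_0$ with deterministic steps $0<\alpha_t\le\bar\alpha\equiv1/(L_H(W_{V,ML}+1))$. Then*

$$
\sum_{t\ge0}\alpha_t\,\mathbb E\|\nabla\mathbf R_H(y_t)\|^2\le 2G(y_0)+L_HW_{ML}\sum_{t\ge0}\alpha_t^2. \tag{5.3}
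$$

*Hence $\liminf_t\mathbb E\|\nabla\mathbf R_H(y_t)\|^2=0$ whenever $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.*

*Suppose also that Assumption 5 holds and $\alpha_t=\beta/(\gamma+t)$ with $b\equiv\beta c_H>1$. Put $\nu_0=\beta^2L_HW_{ML}/(2(b-1))$. Then*

$$
\mathbb E\,G(y_t)\le\frac{\nu_0}{\gamma+t}+\Big(G(y_0)-\frac{\nu_0}\gamma\Big)^{+}\Big(\frac{\gamma}{\gamma+t}\Big)^{b}\le\frac{\max\{\nu_0,\gamma G(y_0)\}}{\gamma+t}. \tag{5.4}
$$

*Proof.* Let $D_t=\mathbb E\,G(y_t)$. Inequality (2.1), unbiasedness, Assumption 6, and $\alpha_t\le\bar\alpha$ give

$$
D_{t+1}\le D_t-\tfrac12\alpha_t\,\mathbb E\|\nabla\mathbf R_H(y_t)\|^2+\tfrac12L_HW_{ML}\alpha_t^2 .
$$

Summing over $t$ proves (5.3).

For (5.4), put $m=\gamma+t$. By (2.2), the recursion becomes $D_{t+1}\le(1-b/m)D_t+(b-1)\nu_0/m^2$. Since $(m-1)/m^2\le1/(m+1)$,

$$
D_{t+1}-\frac{\nu_0}{m+1}\le\Big(1-\frac bm\Big)\Big(D_t-\frac{\nu_0}m\Big).
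$$

Here $b/m=c_H\alpha_t\le1$, so $0\le1-b/m\le e^{-b/m}\le(m/(m+1))^b$. Iterating proves the first inequality of (5.4). The second follows from $b>1$. ∎

The last bound in (5.4) is that of [1, Theorem 5.12], with the index starting at $0$ instead of $1$.

The middle bound also gives the cost comparison of [1, Theorem 5.13]. With budget $B$ and cost $C_{ML}$ per iteration, it equals $\nu_0C_{ML}/B+o(1/B)$, and $\nu_0$ is proportional to $W_{ML}$. The same proof applies to single-fidelity SGD with cost $C$ and noise $W$. For a common $\beta$, the MLMC-SGD bound is therefore eventually the smaller one if $C_{ML}W_{ML}<CW$.

### 5.3. Switching Condition

It remains to show that the second phase is reached. We make non-degeneracy precise as a property of the estimator alone.

**Assumption 7.** There are $\delta,p>0$ such that, for all $x$,

$$
\mathbb P\big(\hat{\mathbf R}_{ML}(x)\ge\mathbf R_H(x)+\delta\big)\ge p
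\qquad\text{and}\qquad
\mathbb P\big(\hat{\mathbf R}_{ML}(x)\le\mathbf R_H(x)\big)\ge p .
$$

For example, an unbiased Gaussian estimator with standard deviation at least $\delta$ satisfies this with $p=0.15$. The quadratic test problem of [1, Section 6.1] is of this kind.

**Theorem 3 (The switch occurs).** *Let Assumptions 3 and 7 hold, and let $x_k$ be any $\mathcal F_k$-measurable designs. Then*

$$
\mathbb P(\tau>n\mid\mathcal F_1)\le 2^{(Y_0-\mathbf R_\star)^+/\delta}\,(1-p/2)^n .
$$

*In particular, $\tau<\infty$ almost surely.*

*Proof.* Define

$$
V_k=2^{(Y_k-\mathbf R_\star)^+/\delta}\,\mathbf 1\{\tau>k\}.
$$

The estimates do not increase before $\tau$, so $V_k\le V_{k-1}$ always. Condition on $\mathcal F_k$, which fixes $x_k$ and $Y_{k-1}$, and consider two cases.

- Suppose $Y_{k-1}<\mathbf R_H(x_k)+\delta$. With probability at least $p$ we have $Y_k\ge\mathbf R_H(x_k)+\delta>Y_{k-1}$, and then $V_k=0$.
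- Suppose $Y_{k-1}\ge\mathbf R_H(x_k)+\delta$. With probability at least $p$ we have $Y_k\le\mathbf R_H(x_k)$. Then $(Y_k-\mathbf R_\star)^+\le G(x_k)\le Y_{k-1}-\mathbf R_\star-\delta$, so $V_k\le V_{k-1}/2$.

In both cases,

$$
\mathbb E_kV_k\le(1-p/2)V_{k-1}. \tag{5.5}
$$

Iterate this inequality and use $\mathbf 1\{\tau>n\}\le V_n$. ∎

The central guarantee now follows.

**Theorem 4 (BISTRO converges).** *Let Assumptions 1, 3, 6, and 7 hold, and let $\beta/\gamma\le\bar\alpha$. Take any $\lambda>0$ and $\Delta\in(0,\infty]$.*

*(i) Almost surely $\tau<\infty$, and the conclusions of Theorem 2 hold for $y_t=z_{\tau+t}$, conditionally on the trust-region phase.*

*(ii) If $\Delta<\infty$, then also, without conditioning,*

$$
\liminf_{n\to\infty}\mathbb E\|\nabla\mathbf R_H(z_n)\|^2=0 .
$$

*If moreover Assumption 5 holds and $\beta c_H>1$, then $\mathbb E[\mathbf R_H(z_n)-\mathbf R_\star]=\mathcal O(1/n)$.*

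*Proof.* Theorem 3 gives $\tau<\infty$. The second phase uses independent batches, so Theorem 2 applies conditionally with $y_0=x_\tau$. This proves (i). Part (ii) follows by averaging over $\tau$, as shown in Appendix B. ∎

Part (i) is the guarantee in the sense of [1], where the second phase is analyzed from a given starting point. Part (ii) goes further, since it counts the iterations of both phases and averages over the random switch. The proof never uses the fact that $s_k$ minimizes the model, so it allows nonconvex models and inexact subproblem solves.

The local hypothesis of [1] can replace Assumption 7 whenever the trust-phase bound is available.

**Corollary 5 (Local switching hypothesis).** *In the setting of Theorem 1, suppose there are $r>\rho$ and $p>0$ such that*

$$
\mathbb P(Y_{k+1}>Y_k\mid\mathcal F_k)\ge p\quad\text{whenever}\quad\|\nabla\mathbf R_H(x_k)\|^2\le r. \tag{5.6}
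$$

*Then $\mathbb E\tau<\infty$. If also Assumption 6 holds and $\beta/\gamma\le\bar\alpha$, the conclusion of Theorem 4(i) follows.*

*Proof.* See Appendix C. ∎

## 6. Results

Three exactly solvable problems show why the original statements need amending. The first makes the trust-region phase diverge. The second violates (1.1) with additive noise. The third prevents the switch. In each, the risk is the mean, $N=1$, $\Delta=\infty$, and $J_L$ is deterministic. The fidelities are therefore independent, as [1] requires.

### 6.1. A Divergent Trust-Region Phase

Let $d=1$ and $x_0=1$, and let $\xi=\pm6$ with equal probability. Take

$$
J_H(x,\xi)=\tfrac12(1-\xi)x^2,\qquad 
J_L(x)=\begin{cases}x^2/2,&x\ge0,\\ x^2,&x<0.\end{cases}
$$

Then $\mathbf R_H(x)=x^2/2$. Assumptions 1–5 hold with $L_H=c_H=c_L=1$, $L_L=2$, $W=0$, and $W_V=36$, so $\lambda_\star=1/74$. Because $W=0$, both trust-phase theorems of [1] predict a limit of zero.

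For $x_k>0$, equation (4.2) reads $J_L'(x_k+s_k)=\xi_kx_k$. Hence $s_k=5x_k$ or $s_k=-4x_k$, with equal probability. For every $0<\lambda<1/4$ the iterates stay positive and $\mathbb E x_k=(1+\lambda/2)^k$. Thus

$$
\mathbb E|\mathbf R_H'(x_k)|^2=2\,\mathbb E\,G(x_k)\ge(1+\lambda/2)^{2k}\longrightarrow\infty .
$$

Both theorems fail, and no smaller learning rate restores them. The coupling is explicit: $B_k=1$ when $g_k=-5x_k$, and $B_k=4/7$ when $g_k=7x_k$.

The jump in $J_L''$ is not the cause. At $\lambda=1/74$ we have $(1+5\lambda)(1-4\lambda)>1$, so $\log x_k$ is a random walk with positive drift. With positive probability, $x_k\ge1$ for all $k$ and $x_k\to\infty$. On that event neither $x_k$ nor $x_k+s_k$ enters $(-1,1)$, so divergence persists if $J_L'$ is smoothed there.

The same construction works for any $\kappa>1$ and $W_V>4\kappa/(\kappa-1)^2$. Put $q=\sqrt{W_G}$, so that $q>(\kappa+1)/(\kappa-1)$. Let $J_H=\zeta x^2/2$, where $\zeta=\pm q$ has mean one. Give $J_L$ curvature $c$ to the right of zero and $\kappa c$ to the left. For $x_k>0$,

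$$
c\,s_k/x_k=-\zeta_k+(1-1/\kappa)(\zeta_k-c)^+ .
$$

As $c\to0$, the mean of the right side tends to $-1+(1-1/\kappa)(q+1)/2>0$. Also $\lambda_\star|s_k|\le x_k/(\kappa q)$, so the iterates stay positive. For small $c$ their mean grows geometrically. The condition $W_V<2/(\kappa-1)$ of Theorem 1 is therefore within a factor $2\kappa/(\kappa-1)$ of the best possible.

### 6.2. Additive Noise

Let $d=1$, $x_0=0$, and $\kappa>1$, and now put $q=(\kappa+1)/(\kappa-1)$. Take

$$
J_L(x)=\begin{cases}x+x^2/2,&x\ge0,\\ x+\kappa x^2/2,&x<0,\end{cases}
\qquad J_H(x,\xi)=J_L(x)-\xi x,
$$

where $\xi=1+q$ with probability $1/(\kappa+1)$ and $\xi=1-q$ otherwise. Then $\mathbb E\xi=0$, so the low-fidelity model equals the true risk. The constants are $W=4\kappa/(\kappa-1)^2$ and $W_V=0$, and we take $\lambda=\lambda_\star=\kappa^{-2}$.

By (4.2), the points $w_k=x_k+s_k$ solve $J_L'(w_k)=\xi_k$. They are independent, take the values $q$ and $-q/\kappa$, and have mean zero and variance $q^2/\kappa$. Since $x_{k+1}=(1-\lambda)x_k+\lambda w_k$, we obtain $\mathbb Ex_k=0$ and $\mathbb Ex_k^2\le\lambda q^2/\kappa=q^2/\kappa^3$. Hence, for every $k$,

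$$
\mathbb E\,\mathbf R_H'(x_k)=1-\frac{\kappa-1}2\,\mathbb E|x_k|\ge1-\frac{\kappa+1}{2\kappa^{3/2}}\ge1-\kappa^{-1/2}.
$$

For $\kappa=16$ this gives $\mathbb E|\mathbf R_H'(x_k)|^2\ge9/16>64/225=W$, which contradicts (1.1). As $\kappa\to\infty$, the lower bound is $(1-o(1))\kappa W/4$, while Theorem 1 gives $\rho=(\kappa+1)W/2$.

### 6.3. A Run That Never Switches

Let $x=(u,v)\in\mathbb R^2$ and $A=6m(1+\pi^2)$, where $m$ is any positive integer. Choose a smooth function $h\ge0$ with $|h'|\le1$ that equals $1$ on $[-A,A]$ and vanishes near $2A$. Let $\xi$ be a uniform random sign and $\zeta$ an independent standard normal variable. Take

$$
J_H=\tfrac12u^2+\pi\xi u\sin v+\zeta h(u),\qquad
J_L=A\big(u^2+v^2+\sin(u-2A)\cos v\big).
$$

Then $\mathbf R_H=u^2/2$ and $\hat{\mathbf R}_{ML}=J_H$. The Hessian of $\sin u\cos v$ has eigenvalues $-\sin(u\pm v)$. Assumptions 1–4 and 6 therefore hold with

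$$
L_H=1,\quad c_L=A,\quad L_L=3A,\quad W=W_{ML}=1+\pi^2,\quad W_V=W_{V,ML}=\pi^2 .
$$

Thus $W/W_G=1$, and we take $\lambda=\lambda_\star=2m$.

The local hypothesis (5.6) holds with $r=A^2$, which can be made arbitrarily large. Indeed, if $|u_k|\le A$, then $g_k$, $s_k$, and $u_{k+1}$ are bounded by constants. So $Y_{k+1}-Y_k\ge\zeta_{k+1}h(u_{k+1})-\zeta_k-C_0$ for a constant $C_0$. This is positive on the event $\{\zeta_{k+1}\ge0,\ \zeta_k<-C_0\}$, which has a fixed positive probability.

Now start at $x_0=(2A,0)$. At any point $x=(2A,2\pi j)$ with $j\in\mathbb Z$, the sampled gradient is $g=(2A,\,2\pi A\xi)$. The step $s=(0,-\pi\xi)$ satisfies

$$
\nabla J_L(x+s)-\nabla J_L(x)=A(-2,\,-2\pi\xi)=-g,
$$

so it is the unique solution of (4.2). The next iterate is $(2A,\,2\pi(j-m\xi))$, which has the same form.

Consequently $Y_k=2A^2$ for all $k$, and the strict inequality in the switching test of [1, Algorithm 4.1] is never met. BISTRO keeps $\|\nabla\mathbf R_H(z_n)\|=2A$ forever. Since $\|s_k\|=\pi$, the same happens for every $\Delta\ge\pi$.

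## 7. Conclusion

With non-degenerate noise, the convergence of BISTRO follows from its switching rule and the classical SGD recursion. One supermartingale replaces the whole analysis of the trust-region phase, and the hypotheses needed for that analysis can be dropped.

The trust-region phase on its own is biased. It obeys the originally stated bound when its steps are decoupled, but in general it has a larger noise floor and can diverge. We have not determined the sharp constants in Theorem 1, or the weakest non-degeneracy condition for Theorem 4.

## Appendix A. Corrected Trust-Phase Bound

We prove Theorem 1. Write $a=\nabla\mathbf R_H(x_k)$, $g=g_k$, and $s=s_k$. The key estimate is

$$
L_L\,\mathbb E_k[a^\top s]\le-\|a\|^2+\tfrac\theta2\big(W+W_V\|a\|^2\big). \tag{A.1}
$$

For decoupled steps it holds because $\mathbb E_k[a^\top s]=-a^\top\mathbb E_k[B_k]\,a\le-\|a\|^2/L_L$.

In general, put $e=L_Ls+g$. By (4.2) and (2.3), $(c_Ls+g)^\top e\le0$. Multiplying by $\kappa$ gives $\|e\|^2+(\kappa-1)g^\top e\le0$. If $\kappa=1$, then $e=0$. Otherwise,

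$$
a^\top e=g^\top e+(a-g)^\top e\le-\frac{\|e\|^2}{\kappa-1}+\|g-a\|\,\|e\|\le\frac{\kappa-1}4\|g-a\|^2 .
$$

Since $L_La^\top s=a^\top e-a^\top g$, taking $\mathbb E_k$ proves (A.1).

Next, (4.2) and (2.2) give $\|s\|\le\|g\|/c_L$. By Assumption 4 and the definition of $\lambda_\star$,

$$
\frac{L_H\lambda_\star^2}2\,\mathbb E_k\|s\|^2\le\frac{\lambda_\star}{2L_L}\Big(\frac W{W_G}+\|a\|^2\Big).
$$

Inserting this and (A.1) into (2.1) yields

$$
\mathbb E_kG(x_{k+1})\le G(x_k)-\eta\big(\|\nabla\mathbf R_H(x_k)\|^2-\rho\big). \tag{A.2}
$$

As $G\ge0$, induction shows that all terms are integrable, and summation gives (5.1).

Under Assumption 5, (2.2) turns (A.2) into $\mathbb E\,G(x_{k+1})\le(1-2c_H\eta)\,\mathbb E\,G(x_k)+\eta\rho$. Since $0<2c_H\eta\le c_H/(L_H\kappa^2W_G)\le1$, iterating gives (5.2). ∎

## Appendix B. Averaging over the Switching Time

We prove Theorem 4(ii). Since $\|x_k-x_0\|\le\lambda\Delta k$, Assumption 1 gives a deterministic constant $C_1$ with

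$$
G(x_k)+\|\nabla\mathbf R_H(x_k)\|^2\le C_1(1+k)^2 .
$$

Let $\mathcal A_j\in\mathcal F_{j+1}$ be the event that $Y_k\le\mathbf R_H(x_k)$ for some $k\le j$. By Assumption 7, its complement has probability at most $(1-p)^j$. On $\mathcal A_j$, monotonicity of $V$ gives $V_j\le2^{C_1(1+j)^2/\delta}$. Applying (5.5) for $j^3$ further steps,

$$
\mathbb P(\tau>j+j^3)\le(1-p)^j+2^{C_1(1+j)^2/\delta}(1-p/2)^{j^3}.
$$

The right side decays exponentially in $j$, so all moments of $\tau$ are finite.

For $n\ge\tau$ we have $\alpha_n\le\alpha_{n-\tau}$. Splitting the sum at $\tau$ and applying (5.3) conditionally gives

$$
\sum_{n\ge0}\alpha_n\mathbb E\|\nabla\mathbf R_H(z_n)\|^2\le\alpha_0C_1\mathbb E[\tau^3]+2C_1\mathbb E[(1+\tau)^2]+L_HW_{ML}\sum_{t\ge0}\alpha_t^2<\infty .
$$

Since $\sum\alpha_n=\infty$, the lower limit is zero.

For the rate, let $\mathcal F_\infty$ be generated by all trust-phase batches. Use (5.4) when $n\ge\tau$ and the bound on $G(x_n)$ when $n<\tau$. For a deterministic constant $C_2$,

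$$
\mathbb E[G(z_n)\mid\mathcal F_\infty]\le\frac{C_2(1+\tau)^2}{1+(n-\tau)^+}\le\frac{C_2(1+\tau)^3}{1+n},
$$

because $1+n\le(1+\tau)(1+(n-\tau)^+)$. Taking expectations completes the proof. ∎

## Appendix C. The Local Switching Hypothesis

We prove Corollary 5. Let $S$ count the indices $k\le\tau$ with $\|\nabla\mathbf R_H(x_k)\|^2\le r$. The event $\{k\le\tau\}$ belongs to $\mathcal F_k$. Among the indices $k\le\tau$, only $\tau-1$ and $\tau$ can satisfy $Y_{k+1}>Y_k$, and none does if $\tau=\infty$. Hence (5.6) gives $p\,\mathbb ES\le2$.

Multiply (A.2) by $\mathbf 1\{k\le\tau\}$, sum over $k<n$, and take expectations. The quantity $\|\nabla\mathbf R_H(x_k)\|^2-\rho$ is at least $-\rho$ at the indices counted by $S$, and at least $r-\rho$ at the others. Therefore

$$
(r-\rho)\,\mathbb E\min\{n,\tau+1\}\le\frac{G(x_0)}\eta+r\,\mathbb ES\le\frac{G(x_0)}\eta+\frac{2r}p .
$$

Letting $n\to\infty$ shows that $\mathbb E\tau<\infty$. Theorem 2 then applies conditionally with $y_0=x_\tau$. ∎
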